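# Recovering the Causes of a Target after Screening: A Short Proof by Edge Reversal

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhao, Yang and He proposed learning the causes of a target from only the variables associated with it. Their main theorem says that the false edges created by this screening do not change the ancestors of the target or the structure among them, and that no possible ancestor is lost. We give a short proof of all these conclusions, replacing the original case analysis with one extremal argument. We read the learned graph as the original statement and proof do: it is a well-defined CPDAG (a weaker condition suffices), and its construction removes every edge whose ends can be separated by retained variables. The published pseudocode guarantees neither property, and two counterexamples show that the theorem is false if either is dropped.

**Keywords:** variable screening; causal structure learning; consistent extension; covered edge; Meek's rules

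## 1. Introduction

When a target has thousands of potential causes, it is natural to discard the variables that are independent of it and learn a graph on the rest. Zhao, Yang and He [1] developed this approach for functional dynamic targets, such as growth curves. Their Theorem 2 justifies it: on the ancestors of the target, the graph learned after screening agrees with the graph learned from all variables.

Two difficulties arise in proving this. First, a discarded variable may be a common cause of retained variables, so the learned graph can have false edges. Second, Meek's orientation rules [2] propagate, so a false edge can influence distant orientations. The proof in [1], the only one we know, distinguishes eleven subcases for the paths between the ends of a false edge. It then examines the third rule in detail and treats the others by analogy.

Several earlier results are close to this problem. Schubert, Claassen and Magliacane [3] (Lemma 3.1) showed that restricting to a set closed under possible ancestors preserves the learned structure. The screened set need not be closed in this sense. Verma and Pearl [4] and Spirtes [5] studied patterns learned with hidden variables, and Theorem 2 of [5] relates true directed paths to partially directed learned paths when bidirected edges are kept. Colombo et al. [6] showed how to correct the collider test when the PC search leaves extra edges. Our main tool is Chickering's reversal of covered edges [7], and our choice of the edge to reverse adapts his. His theorem on equivalent graphs does not apply directly, because the learned graph need not be equivalent to the true one.

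The contributions of this paper are as follows:

- We prove Theorem 2 of [1] by finding one orientation of the learned graph in which every cause has its true parents. The proof does not classify the paths behind a false edge, examines no individual orientation rule, and uses no result of [1].
- We make explicit two properties of the learned graph that the theorem presupposes, and show that neither can be omitted.

## 2. Preliminary

We write $Pa(v,\mathcal G)$ for the parents of $v$ in a graph $\mathcal G$, and $\mathcal G_{\mathbf T}$ for the subgraph induced by $\mathbf T$. Directed edges are called *arrows*. A path is *partially directed* if none of its arrows points back toward its start. The sets $An(v,\mathcal G)$ and $PossAn(v,\mathcal G)$ consist of $v$ and the vertices with a directed, respectively partially directed, path to $v$.

A path is *chordless* if only consecutive vertices on it are adjacent. A chordless path $(u,v,w)$ is an *unshielded triple*, and it is a *v-structure* if $u\to v\leftarrow w$. Separation means d-separation. Two directed acyclic graphs (DAGs) are *equivalent* if they have the same separations. The completed partially directed acyclic graph (CPDAG) of an equivalence class directs exactly the edges on which all its members agree.

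An *extension* of a partially directed graph $\mathcal P$ is a DAG that has the skeleton and v-structures of $\mathcal P$ and contains its arrows [8]. *Meek's rules* replace $u-v$ by $u\to v$ in four situations:

- R1: $w\to u$, with $w,v$ nonadjacent.
- R2: $u\to w\to v$.
- R3: $u-w\to v$ and $u-z\to v$, with $w,z$ nonadjacent.
- R4: $u-z\to w\to v$ and $u-w$, with $z,v$ nonadjacent.

We use four standard facts.

**(F1)** [9] For a DAG $\mathcal G$, form the moral graph $M(\mathbf T)$ by restricting $\mathcal G$ to the ancestors of $\mathbf T$, joining parents with a common child, and dropping directions. A set $\mathbf Z$ separates $u$ and $w$ if and only if it meets every path between them in $M(\{u,w\}\cup\mathbf Z)$.

**(F2)** [4,10] Two DAGs are equivalent if and only if their skeletons and v-structures coincide. In a CPDAG, no partially directed cycle contains an arrow.

**(F3)** ([2]; see also [11], Section 2) If $\mathcal P$ has an extension, then exhaustive application of Meek's rules directs exactly the edges on which all extensions agree, in their common direction.

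**(F4)** ([7], Lemma 1) An arrow $x\to y$ of a DAG is *covered* if $Pa(y)=Pa(x)\cup\{x\}$. Reversing a covered arrow gives an equivalent DAG.

## 3. The Graph Learned from the Significant Variables

As in [1], let $\mathcal G$ be a DAG on the potential factors $\mathbf X$ and a childless target vertex $\mathbf Y$, and let $\mathcal G^*$ be its CPDAG. The distribution is Markov and faithful to $\mathcal G$, and all tests are correct.

Write $u<v$ if $u$ is a proper ancestor of $v$ in $\mathcal G$. Let
$$\mathbf A=\{v\in\mathbf X: v<\mathbf Y\}$$
be the set of causes, and let $\mathbf S=\mathbf X_{sig}$ be the set of factors dependent on $\mathbf Y$. Faithfulness gives $\mathbf A\subseteq\mathbf S$.

**Definition 1.** *The learned graph $\mathcal G'$ on $\mathbf S$ is built in four steps.*

1. *Form the undirected graph $\mathcal H$ in which two vertices are adjacent exactly when no subset of $\mathbf S$ separates them. Record a separating subset for each nonadjacent pair.*
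2. *Mark each unshielded triple $(u,v,w)$ of $\mathcal H$ for which $v$ is outside the set recorded for $u,w$. Put an arrowhead at $v$ on both edges of each marked triple.*
3. *Delete every edge with two arrowheads, and call the result $\mathcal P$.*
4. *Apply Meek's rules to $\mathcal P$ until none applies.*

We adopt two conventions, both implicit in [1].

**The skeleton is exact.** The proof in [1] concludes that two vertices are nonadjacent whenever some subset of $\mathbf S$ separates them. This is Step 1. Steps 2–4 are Lines 2–6 of Algorithm 1 in [1].

**The graph $\mathcal P$ has an extension.** In [1], $\mathcal G'$ is introduced as the CPDAG learned from $\mathbf S$. Whenever Step 4 gives a well-defined CPDAG, meaning the same one for every order of the rules, $\mathcal P$ has an extension. Indeed, suppose that $\mathcal G'$ had a v-structure $u\to v\leftarrow w$ absent from $\mathcal P$, with $w\to v$ drawn last. At that moment R1 could have drawn $v\to w$, giving a different output. Hence $\mathcal G'$ and $\mathcal P$ have the same v-structures, and every DAG represented by $\mathcal G'$ is an extension of $\mathcal P$.

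## 4. Recovering the Causes after Screening

Let $\mathcal G'_{\mathbf S\cup\mathbf Y}$ and $\mathcal G^*_{\mathbf S\cup\mathbf Y}$ be obtained from $\mathcal G'$ and $\mathcal G^*_{\mathbf S}$ by adding $\mathbf Y$ and an arrow into it from each vertex of $Pa(\mathbf Y,\mathcal G)$. The following is Theorem 2 of [1].

**Theorem 1.** *Under the conventions of Section 3:*

1. *$\mathcal G'_{\mathbf A}=\mathcal G^*_{\mathbf A}$. In particular, the false edges change no adjacency or orientation among the ancestors of $\mathbf Y$ in $\mathcal G^*$.*
2. *$An(\mathbf Y,\mathcal G^*_{\mathbf S\cup\mathbf Y})=An(\mathbf Y,\mathcal G'_{\mathbf S\cup\mathbf Y})$.*
3. *$PossAn(\mathbf Y,\mathcal G^*_{\mathbf S\cup\mathbf Y})\subseteq PossAn(\mathbf Y,\mathcal G'_{\mathbf S\cup\mathbf Y})$.*

By (F3), a single extension rules out every arrow that contradicts it. All three assertions therefore come from the following statement.

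**Proposition 1.** *If $\mathcal P$ has an extension, then it has an extension $\mathcal K$ with $Pa(a,\mathcal K)=Pa(a,\mathcal G)$ for every $a\in\mathbf A$.*

We choose $\mathcal K$ to have the fewest arrows opposed to the true order $<$. If such an arrow entered a cause, a covered arrow could be reversed to lower the count. Both proofs are in Appendix A.1.

The next two examples show that the conventions are needed. They play no part in the proofs. We state them graphically, since every DAG has a faithful discrete distribution [12].

**Example 1** (no extension). Let $b,c,h$ be roots, and let
$$Pa(a)=\{b\},\quad Pa(u)=\{a,b,h\},\quad Pa(w)=\{a,c,h\},$$
$$Pa(x)=\{b,u,w\},\quad Pa(\mathbf Y)=\{a,c\}.$$
Screening discards only $h$. The pairs $ac,bc,cu$ are separated by $\emptyset$, the pair $bw$ by $\{a\}$, and the pairs $ax,cx$ by $Pa(x)$. So the only false edge of $\mathcal H$ is $uw$.

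The marked triples are $(a,w,c)$, $(c,w,u)$, $(b,u,w)$ and $(b,x,w)$. Thus $uw$ is deleted, and $\mathcal P$ consists of
$$a\to w\leftarrow c,\qquad b\to x\leftarrow w,\qquad b\to u,\qquad x-u-a-b.$$
The rules now offer exactly one orientation at each stage: $x\to u$ by R1, then $u\to a$ by R1, then $b\to a$ by R2. The output contains the cycle $a\to w\to x\to u\to a$, and the noncauses $u,w,x$ become ancestors of $\mathbf Y$.

**Example 2** (inexact skeleton). In place of Step 1, the pseudocode of [1] uses the PC search. At level $k=0,1,\dots$, this search tries only $k$-element sets of vertices currently adjacent to one end of an edge. With hidden variables it can miss a separation [6], and we use this known effect.

Let $b_1,b_2,c,e,h_1,h_2$ be roots. Give each member of the list $(a,t,r_1,r_2,r_3,v)$ the parents $b_1,b_2$ and all earlier members, and add $h_1\to t$ and $h_2\to v$. With $\mathbf Q=\{b_1,b_2,t,r_1,r_2,r_3\}$, let
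$$Pa(w)=\mathbf Q\cup\{v,c\},\qquad Pa(x)=\mathbf Q\cup\{v,w\},$$
$$Pa(s)=\{a,c,h_2\},\qquad Pa(u)=\{a,c,e,s,h_1\},\qquad Pa(\mathbf Y)=\{a,c,e\}.$$
Every run of the PC search followed by Steps 2–4 returns the same CPDAG. It contains $v\to a$, so the noncause $v$ becomes an ancestor of $\mathbf Y$. Appendix A.2 gives the verification.

## 5. Discussion and Conclusions

The screening theorem follows from the existence of one extension that is correct at every cause. The proof uses only that $\mathbf S$ contains all factors dependent on the target. It therefore remains valid, under the same conventions, if screening also retains irrelevant variables.

The theorem does not hold for the unrestricted pseudocode of [1], as Examples 1 and 2 show. An implementation obtains the guarantee by computing the exact skeleton and checking that $\mathcal P$ has an extension. The check takes polynomial time [8]. We have not considered the local algorithms of [1], whose analysis is separate.

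## Appendix A

### Appendix A.1

The first lemma is known. Part (a) is the local Markov property, and part (b) is the usual interpretation of colliders with hidden variables [4–6]. We include a proof for completeness.

**Lemma A1.**

*(a) If $a\in\mathbf A$ is adjacent to $v$ in $\mathcal H$, then $a<v$ or $v\in Pa(a,\mathcal G)$.*

*(b) An unshielded triple $(u,v,w)$ of $\mathcal H$ is marked if and only if $v\not<u$ and $v\not<w$.*

**Proof of Lemma A1.** (a) Otherwise $Pa(a,\mathcal G)\subseteq\mathbf S$ separates $a$ from $v$.

(b) The ancestors of $\{u,v\}$ in $\mathbf S\setminus\{u,v\}$ do not separate $u$ and $v$. By (F1), $M(\{u,v\})$ has a path from $u$ to $v$ with no interior vertex in $\mathbf S$. Likewise, $M(\{w,v\})$ has such a path from $w$ to $v$. Let $\mathbf Z$ be the set recorded for $u,w$. The assertion could fail in two ways, and in both the two paths lie in $M=M(\{u,w\}\cup\mathbf Z)$.

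If $v\notin\mathbf Z$ and $v$ is an ancestor of $u$ or $w$, the paths together connect $u$ to $w$ while avoiding $\mathbf Z$.

If $v\in\mathbf Z$ and $v$ is an ancestor of neither, then $v$ has no child in $M(\{u,v\})$ or $M(\{w,v\})$. So both paths reach $v$ from parents of $v$. These parents are equal or adjacent in $M$, and bypassing $v$ again connects $u$ to $w$ while avoiding $\mathbf Z$.

Both conclusions contradict (F1). □

By (b), an edge $uv$ with $v<u$ receives no arrowhead at $v$. Together with (a), this gives:

> $(\ast)$ The ends of an edge deleted in Step 3 are incomparable under $<$, and neither lies in $\mathbf A$.

In particular, vertices adjacent in $\mathcal G_{\mathbf S}$ are adjacent in $\mathcal P$.

**Proof of Proposition 1.** Call an arrow $u\to v$ of an extension *backward* if $v<u$. By Lemma A1(b), a backward arrow is undirected in $\mathcal P$, so it lies in no v-structure of the extension. Choose an extension $\mathcal K$ with the fewest backward arrows. Arrows, parents and adjacencies below refer to $\mathcal K$ unless stated otherwise.

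A *descent* is a chordless path $v_k\to\cdots\to v_0$ of backward arrows, with $k\ge1$ and $v_0\in\mathbf A$. It suffices to show that there is no descent. Then no backward arrow has its head in $\mathbf A$. By Lemma A1(a), every parent of $a\in\mathbf A$ is then a true parent. Conversely, a true parent $p$ of $a$ lies in $\mathbf A$, so the edge $pa$ cannot point to $p$.

*Claim. If $v_k\to\cdots\to v_0$ is a descent, $w\to v_k$, and $w$ is not adjacent to $v_{k-1}$, then $w\to v_k\to\cdots\to v_0$ is a descent.*

Suppose that $w$ is adjacent to some $v_j$ with $j<k$, and take the largest such $j$. Then $j\le k-2$, and acyclicity makes $w\to v_j\leftarrow v_{j+1}$ a v-structure containing a backward arrow. This is impossible, so the longer path is chordless.

Suppose next that $v_k\not<w$. Take the least $j$ such that $v_j\not<w$ and $w$ is adjacent to $v_j$ in $\mathcal H$. By chordlessness, any edge $wv_i$ of $\mathcal H$ with $i<k$ was deleted. Hence $(\ast)$ shows that $j\geq1$ and, by the minimality of $j$, that $w$ is not adjacent to $v_{j-1}$ in $\mathcal H$. By Lemma A1(b), the triple $(v_{j-1},v_j,w)$ is marked. This contradicts $v_j\to v_{j-1}$ and proves the claim.

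Now suppose that a descent exists, and fix a topological order of $\mathcal K$. Choose a descent $v_k\to\cdots\to v_0$ whose first arrow $x\to y$ has $y$ as early as possible and, subject to that, $x$ as late as possible. We show that $x\to y$ is covered.

*Every parent $w$ of $x$ is a parent of $y$.* Otherwise $w$ is not adjacent to $y$, by acyclicity. The claim then gives a descent starting with $w\to x$, contrary to the choice of $y$.

*Every parent $u\ne x$ of $y$ is a parent of $x$.* Since $x\to y$ lies in no v-structure, $u$ is adjacent to $x$. Suppose that $x\to u$, and take the least $j$ with $u\to v_j$. Then
$$u\to v_j\to\cdots\to v_0$$
is a descent. For $j\ge1$ this follows from the claim. For $j=0$ it could fail only if $u<v_0$, by Lemma A1(a). But then $u\in\mathbf A$ and $u<x$, so $x\to u$ would be a descent, contrary to the choice of $y$.

The choice of $x$ now forces $v_j\neq y$. Thus $j\le k-2$, and $x$ is not adjacent to $v_j$. By the claim, $x\to u\to v_j\to\cdots\to v_0$ is a descent, again contrary to the choice of $y$.

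So $x\to y$ is covered. It is undirected in $\mathcal P$, so by (F4) reversing it gives another extension. That extension has fewer backward arrows, a contradiction. □

**Proof of Theorem 1.** We use a standard exchange. If no arrow of a DAG enters a vertex set $\mathbf B$ from outside, then replacing the subgraph on $\mathbf B$ by an equivalent DAG gives an equivalent DAG. Indeed, no directed cycle can leave $\mathbf B$ and return, v-structures centered in $\mathbf B$ lie inside $\mathbf B$, and all other v-structures are untouched. Conversely, equivalent DAGs have equivalent restrictions to $\mathbf B$, by (F2).

*Assertion 1.* By the exchange, the restrictions to $\mathbf A$ of the DAGs equivalent to $\mathcal G$ are exactly the DAGs equivalent to $\mathcal G_{\mathbf A}$. The same holds for the restrictions of the extensions of $\mathcal P$. To see this, apply the exchange to the extension $\mathcal K$ of Proposition 1. It preserves the arrows of $\mathcal P$, because by Lemma A1 every marked triple centered in $\mathbf A$ is a v-structure of $\mathcal G_{\mathbf A}$. Now (F3) gives $\mathcal G'_{\mathbf A}=\mathcal G^*_{\mathbf A}$.

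*Assertion 2.* No arrow enters $\mathbf A$ from outside in $\mathcal K$ or $\mathcal G$, so none does in $\mathcal G'$ or $\mathcal G^*$. In both augmented graphs, every directed path to $\mathbf Y$ therefore lies in $\mathbf A\cup\{\mathbf Y\}$, where the graphs agree.

*Assertion 3.* By the exchange, $\mathcal G^*_{\mathbf X}$ is the CPDAG of $\mathcal G_{\mathbf X}$. Let $v\in PossAn(\mathbf Y,\mathcal G^*_{\mathbf S\cup\mathbf Y})$. We may assume that $v$ is neither $\mathbf Y$ nor a parent of $\mathbf Y$. Take a shortest partially directed path $\pi$ in $\mathcal G^*_{\mathbf X}$ from $v$ to $Pa(\mathbf Y,\mathcal G)$.

We first make $\pi$ directed, by a standard argument (compare [13]). The path is chordless, since a chord would either shorten it or create a cycle excluded by (F2). Choose a DAG equivalent to $\mathcal G_{\mathbf X}$ in which the first edge of $\pi$ points away from $v$. A collider on $\pi$ would be a v-structure and would appear in $\mathcal G^*_{\mathbf X}$, where $\pi$ is partially directed. So $\pi$ is directed in this DAG.

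Attach $\mathbf Y$ with its original parents. The resulting DAG $\widetilde{\mathcal G}$ is equivalent to $\mathcal G$, so it gives the same $\mathbf S$ and $\mathcal P$. Every vertex of $\pi$ is a cause of $\mathbf Y$ in $\widetilde{\mathcal G}$. Proposition 1, applied to $\widetilde{\mathcal G}$, gives an extension of $\mathcal P$ in which $\pi$ is directed. By (F3), $\pi$ is partially directed in $\mathcal G'$. □

### Appendix A.2

**Verification of Example 2.** Screening discards only $h_1$ and $h_2$.

*The skeleton.* The pairs $tu$ and $sv$ have hidden common parents and remain adjacent. Every other pair nonadjacent in $\mathcal G$, except $uv$, is removed. The pairs $st$, $sb_i$ and $ub_i$ are separated by $\{a\}$, and each of the rest by the fully observed parent set of one end.

A subset of $\mathbf S$ separating $u$ and $v$ must contain $s$ and $t$, because of the paths $u\leftarrow s\leftarrow h_2\to v$ and $u\leftarrow h_1\to t\to v$. It must then contain $c$ and $b_1$, because of
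$$u\leftarrow c\to s\leftarrow h_2\to v,\qquad u\leftarrow h_1\to t\leftarrow b_1\to v.$$
The edges $cv$ and $b_1u$ are removed at levels 0 and 1. So no such set is tried for $uv$, and this edge remains.

*Two recorded sets.* Let $z\in\{w,x\}$ and $\mathbf W=\{a,s,c,t,b_1,b_2\}$. In the moral graph of $\mathcal G_{\mathbf X}$, the set $\mathbf W$ consists of all outside neighbors of $\{u,e,h_1\}$. Hence it separates $u$ from $z$.

Any conditioning set $\mathbf Z$ of size at most six omits some $q\in\mathbf Q\cup\{v\}$. Each of $a,s,c$ that lies outside $\mathbf Z$ then has an open path to $z$ avoiding $u$:

- For $a$, use its edge to $q$, followed by $q\to z$.
- For $s$, use $s\leftarrow h_2\to v\to z$ if $v\notin\mathbf Z$, and $s\leftarrow h_2\to v\leftarrow q\to z$ otherwise.
- For $c$, use $c\to w$ if $z=w$. If $z=x$, use $c\to w\to x$ when $w\notin\mathbf Z$, and $c\to w\leftarrow q\to x$ otherwise.

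So all of $\mathbf W$ stays adjacent to $z$ through level 6. Moreover, if $\mathbf Z$ separates $u$ from $z$, it contains $a,s,c$, since these are parents of $u$. It also contains $t$ and then each $b_i$, because of $u\leftarrow h_1\to t\to z$ and $u\leftarrow h_1\to t\leftarrow b_i\to z$. Every run therefore records $\mathbf W$ for $u,z$. As $v\notin\mathbf W$, both $(u,v,w)$ and $(u,v,x)$ are marked.

*The output.* The proof of Lemma A1(b) applies to every triple not using the edge $uv$. Among the remaining triples, $(c,u,v)$ and $(e,u,v)$ are marked, while $(u,v,b_i)$ and $(u,v,r_i)$ can add no new arrowhead. The edges $tu$, $sv$, $uv$ and $vw$ are deleted. The arrows of $\mathcal P$ are all edges at $b_1,b_2$, directed outward, together with
$$\mathbf Q\cup\{c\}\to w,\qquad \mathbf Q\cup\{x\}\to v,\qquad \{a,c\}\to s,\qquad \{a,c,e,s\}\to u.$$
Orient the edges of $\mathcal P$ along the order
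$$b_1,\ b_2,\ c,\ e,\ t,\ r_1,\ r_2,\ r_3,\ w,\ x,\ v,\ a,\ s,\ u.$$
This keeps every arrow and creates no new v-structure, so it gives an extension $\mathcal K$.

The only arrows of $\mathcal P$ outside v-structures go from $t,r_1,r_2,r_3,x$ to $v$. In any DAG equivalent to $\mathcal K$, the arrow $c\to w$ forces $w\to x\to v\to a$, and acyclicity then forces $\mathbf Q\to v$. Thus the extensions of $\mathcal P$ form the whole equivalence class of $\mathcal K$. By (F3), the output is the CPDAG of $\mathcal K$, and it contains $v\to a$. □
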